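\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.15in]{geometry}

\newcommand{\rset}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\D}{\mathcal D}
\newcommand{\e}{\mathcal E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\sJ}{\mathsf J}
\newcommand{\su}{\mathsf u}
\newcommand{\sa}{\mathsf a}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tmin}{\underline{\theta}_\star}
\newcommand{\pscal}[2]{\langle#1,#2\rangle}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\step}[1]{\medskip\noindent\texttt{#1}\;\;}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
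\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title[Total variation guarantees for the asynchronous sampler]{Total variation guarantees for the asynchronous MCMC sampler in sparse Bayesian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{62F15, 62J05, 60J22}
\keywords{Sparse Bayesian inference, Asynchronous MCMC sampling, MCMC mixing, Birth and death processes}

\begin{abstract}
The asynchronous sampler of Atchad\'e and Wang refreshes $J$ of the $p$ inclusion indicators of a spike and slab posterior in parallel. Their theorem for linear regression concerns only the one-dimensional marginals of the $s$ relevant variables. It requires $n\gtrsim(s^3+J^2)\log p$ observations, a minimum signal strength, and a prior exponent of order $s^2$. We show that the same algorithm approximates the whole posterior in total variation once its spike precision, a parameter that does not affect the target, is tuned differently. For strong signals $O((p/J)\log p)$ iterations suffice, for every $J\le p$ and every fixed prior exponent larger than $1$, with $n\gtrsim s^2\log^2p$ for incoherent designs and $n\gtrsim s\log^2p$ for random designs. With a spike precision that varies in time the sampler is asymptotically exact for every dataset. If moreover the prior exponent exceeds $4$, it is accurate in polynomial time with no minimum signal condition; for random designs and $J\le p/s$ this needs $n\gtrsim s\log^3p$. A change of tuning is necessary: we give an example where the original tuning produces a dense invariant distribution and the original bound fails.
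\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Spike and slab priors describe the uncertainty in variable selection well, but their posteriors are spread over $2^p$ models and are expensive to sample. Atchad\'e and Wang \cite{AW} reduced the cost per iteration with an approximate sampler that refreshes $J$ inclusion indicators at once from a single gradient. This paper asks when the output of their sampler is close to the whole posterior.

We consider linear regression with data $\D=(X,Y)$, where $Y\in\rset^n$ and $X\in\rset^{n\times p}$ has columns of norm $\sqrt n$. The log-likelihood is $\ell(\theta)=-\|Y-X\theta\|_2^2/(2\sigma^2)$, with $\sigma$ known. For $\delta\in\{0,1\}^p$ let $\theta_\delta$ be the entrywise product of $\theta$ and $\delta$. The posterior used in \cite{AB,AW} is
\begin{equation}\label{post}
\Pi(\delta,\theta\vert\D)\propto\left(\frac1{p^{\su}}\sqrt{\frac{\rho_1}{\rho_0}}\right)^{\|\delta\|_0}
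\exp\left(-\frac{\rho_0}2\|\theta-\theta_\delta\|_2^2-\frac{\rho_1}2\|\theta_\delta\|_2^2+\ell(\theta_\delta)\right).
\end{equation}
Here $\su>1$ is the prior exponent, $\rho_1$ is the slab precision, and $\rho_0$ is the spike precision. The law of $(\delta,\theta_\delta)$ does not involve $\rho_0$, so $\rho_0$ is a tuning parameter of the sampler.

Let the true coefficient vector $\theta_\star$ have support $\delta_\star$ of size $s_\star$, and let $\tmin$ be its smallest nonzero entry in absolute value. The main theorem of \cite{AW} (Theorem~5 there) takes $\rho_1=1$, $\rho_0=n/\sigma^2$ and an incoherent design. It asserts that if
\begin{equation}\label{AW:cond}
n\gtrsim\max\left(\tmin^{-2}(1+s_\star^3)\log p,\ \tmin^{-2}J^2\log p,\ \log^3p\right)\quad\text{and}\quad\su\gtrsim(1+s_\star)^2,
\end{equation}
then the chain started from the null model satisfies, for all $k$,
\begin{equation}\label{AW:bound}
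\PE_\star\max_{j:\,\delta_{\star j}=1}\left|\PP(\delta^{(k)}_j=1)-\Pi(\delta_j=1\vert\D)\right|
\le\left(1-\frac{3J}{10p}\right)^k+10\left(e^{-c\,\tmin\sqrt n}+\frac1p\right).
\end{equation}
This bound gives no information on false positives or on the joint law of the indicators.

\subsection{Main contributions}
We keep the algorithm of \cite{AW} and change only the choice of $\rho_0$. All our upper bounds are on the total variation distance to the full posterior.

\begin{enumerate}
\item For strong signals the sampler is accurate after $O((p/J)\log p)$ iterations, for every $J\le p$ and every fixed $\su>1$ (Theorems \ref{thm:const} and \ref{thm:main}-(1)). The sample size needed is of order $\tmin^{-2}s_\star^2\log^2p$ for the designs of \cite{AW}, and $\tmin^{-2}s_\star\log^2p$ for random designs.
\item The minimum signal condition can be removed. If $\su>4$ and $\rho_0$ follows an explicit schedule, the sampler is accurate after polynomially many iterations for every bounded $s_\star$-sparse signal (Theorem \ref{thm:main}-(2)). For $J\le p\log(p)/s_\star$ this needs $n\gtrsim s_\star^2\log^4p$ for incoherent designs and $n\gtrsim s_\star\log^3p$ for random designs. The posterior need not concentrate on one model here.
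\item For every dataset and every $J$, the bias of the sampler vanishes as $\rho_0\to\infty$, and the schedule makes the sampler asymptotically exact (Theorem \ref{thm:exact}).
\item The tuning $\rho_0=n/\sigma^2$ cannot be kept. We construct an example that satisfies \eqref{AW:cond} and violates \eqref{AW:bound} (Proposition \ref{prop:dense}).
\end{enumerate}

\subsection{Related work}
Asynchronous Gibbs sampling was analyzed for Gaussian targets in \cite{JSW} and under Dobrushin's condition in \cite{DOR}. In \cite{TSD} it is made exact by a correction step, which our results do not use. We know of no guarantee for the sampler of \cite{AW} beyond that paper. We quote its arXiv version throughout, and have not checked Proposition \ref{prop:dense} against the wording of the journal version.

For other Markov chains in variable selection, rapid mixing has been proved under conditions that separate the relevant coefficients from the noise \cite{YWJ,A21,ZYVRR,HWA}. Without such a condition, Kumar, Sarkar, Tian and Zhu built polynomial-time samplers for Gaussian designs, first with $n\gtrsim s^3\log^3p$ \cite{KSTZ25} and then with $n\gtrsim s^{3/2}\log^2p+s\log^3p$ \cite{KSTZ26}. Our sample size is linear in $s$, but the settings differ. They draw the signal from a prior with inclusion probability $s/p$ and allow any noise level. We take a fixed bounded signal and the sparser prior in \eqref{post}. Neither result contains the other.

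Several of our tools are borrowed. Birth and death samplers for model choice were developed in \cite{S00}, and were obtained as limits of discrete-time chains in \cite{CRR}; see \cite{VMSYB} for a recent sampler with multiple jumps on binary model spaces. Our increasing $\rho_0$ plays the role of the decreasing step size in \cite{WT}, and the decreasing phase resembles homotopy methods for the lasso \cite{XZ}. Lemma \ref{lem:poincare} adapts the argument of Bauerschmidt and Bodineau \cite{BB}. The comparison with a procedure confined to the true support is in the spirit of \cite{W09}, and the bound on the posterior model size follows the approach of \cite{CSV,AB}.

\subsection{Outline}
Section \ref{sec:algo} recalls the sampler and defines the schedule. The results are stated in Section \ref{sec:theory}, and their limitations are discussed in Section \ref{sec:conclusion}. The proofs are in the appendix.

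\subsection{Notations}
We identify $\delta$ with the set $S=\{j:\delta_j=1\}$, and write $S+j$ and $S-j$ for adding and removing an index. The posterior probability of the model $S$ is $\Pi(S)$. For a vector $v$, $v_S$ is $v$ with the entries outside $S$ set to zero. For matrices, $A_j$ is a column, $A_S$ collects the columns in $S$, $G_{ST}$ is a block, $A'$ is the transpose, and $\|\cdot\|$ is the operator norm. We write $\varsigma(x)=1/(1+e^{-x})$ and $\psi(x)=x+x^2/2$, so that $\psi\ge-1/2$. The density of $\mathbf N(0,1/r)$ is $\phi_r$. The symbols $\PP,\PE$ refer to the algorithm given the data, $\PP_\star,\PE_\star$ to the data, and $\bP,\bE$ to both together. Finally $\|\mu-\nu\|_\tv=\sup_B|\mu(B)-\nu(B)|$.

\section{The asynchronous sampler}\label{sec:algo}

The following is Algorithm 2 of \cite{AW}, with the exact Gaussian draw in (STEP 1) that their theorem also assumes. We write the spike precision at iteration $k$ as $\rho_0=r_kn/\sigma^2$, so the tuning in \cite{AW} is $r_k\equiv1$.

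\begin{algorithm}[Asynchronous sampler]\label{algo}
Start from $\delta^{(0)}=0$. For $k\ge1$, given $\delta^{(k-1)}=\delta$, set $\rho_0=r_kn/\sigma^2$ and $\sa=\su\log p+\frac12\log(\rho_0/\rho_1)$.
\begin{description}
\item[(STEP 1)] Draw $\theta$ from its conditional distribution given $\delta$ under \eqref{post}.
\item[(STEP 2)] Draw a uniform subset $\sJ\subseteq\{1,\ldots,p\}$ of size $J$, and let $\vartheta$ be $\delta$ with the entries in $\sJ$ set to zero. Independently for $j\in\sJ$, replace $\delta_j$ by a Bernoulli variable with mean
\[\varsigma\left(-\sa+\tfrac12(\rho_0-\rho_1)\theta_j^2+\psi\big(\theta_j\,\partial_j\ell(\theta_\vartheta)\big)\right).\]
Call the result $\delta^{(k)}$.
\end{description}
\end{algorithm}

We measure accuracy by
\[\err_k\eqdef\|\PP(\delta^{(k)}\in\cdot)-\Pi\|_\tv.\]
Since (STEP 1) is exact, $\err_k$ is also the distance between the law of $(\delta,\theta_\delta)$ after (STEP 1) of iteration $k+1$ and its posterior law.

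\subsection{The role of the spike precision}
We use the rescaled quantities
\[A=X/\sqrt n,\quad G=A'A,\quad y=Y/\sigma,\quad b=\sqrt n\,\theta/\sigma,\quad\tau=\rho_1\sigma^2/n,\quad\alpha=J/p.\]
Let $F(b)=\|y-Ab\|_2^2+\tau\|b\|_2^2$. Let $\hat b^S$ be the minimizer of $F$ over vectors supported on $S$, and let $R(S)=F(\hat b^S)$. Then
\begin{equation}\label{marg}
\Pi(S)\propto p^{-\su|S|}\det(I+G_{SS}/\tau)^{-1/2}e^{-R(S)/2}.
\end{equation}
In an iteration with parameter $r$ from the state $S$, the entries of $b$ in $S$ are Gaussian with mean $\hat b^S$ and covariance $(G_{SS}+\tau I)^{-1}$. The others are $b_j=Z_j/\sqrt r$ with independent standard normal $Z_j$. An index $j\in\sJ$ is included with probability $\varsigma(\Lambda_j)$, where
\begin{equation}\label{logit}
\Lambda_j=-\sa+\frac{r-\tau}2b_j^2+\psi(b_jg_j),\qquad g_j=\pscal{A_j}{y-Ab_{S\setminus\sJ}},\qquad e^{-\sa}=p^{-\su}\sqrt{\tau/r}.
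\end{equation}
We denote the resulting kernel on models by $\tilde K_r$. It is irreducible and aperiodic, and we denote its invariant distribution by $\tilde\Pi_r$.

The following heuristic explains our choice of $r$. An inactive variable enters roughly when $Z_j^2(1+g_j^2/r)>2\sa$. For an irrelevant variable $g_j$ is at best standard normal. The product $Z_jg_j$ then has exponential tails, so for $r=1$ the variable enters with probability $p^{-o(1)}$. A larger $r$ turns (STEP 2) into a screening rule with threshold of order $\sqrt{r\log p}$, and this threshold can be lowered as the residual shrinks. When $r$ is very large, the gradient drops out of \eqref{logit} for every variable whose indicator is in doubt. The gradient term is the only source of error in the algorithm.

\subsection{A schedule for the spike precision}
Choose $\underline r\ge1$ and an integer $L\ge0$, and set
\[\bar r=2^L\underline r,\qquad N=\lceil2(\su+2)(p/J)\log p\rceil,\qquad k_0=(L+1)N,\qquad k_1=\lceil p^{4\su+12}\rceil.\]
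The schedule has a burn-in made of $L+1$ stages, followed by an increasing phase:
\begin{equation}\label{schedule}
r_k=\begin{cases}2^{-i}\,\bar r&\text{if }iN<k\le(i+1)N,\quad 0\le i\le L,\\
(k_1+k-k_0)^{3/2}&\text{if }k>k_0.\end{cases}
\end{equation}

\section{Approximate correctness}\label{sec:theory}

The first result needs no statistical assumption.

\begin{theorem}\label{thm:exact}
Fix any dataset with $n\ge\rho_1\sigma^2$, and any $1\le J\le p$.
\begin{enumerate}
\item As $r\to\infty$, $\|\tilde\Pi_r-\Pi\|_\tv=O(r^{-1/2}\log^{3/2}r)$.
\item If $r_k/k^{3/2}\to1$, as is the case for \eqref{schedule}, then $\err_k\to0$ as $k\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:exact}.\end{proof}

\subsection{Approximate correctness in high dimensions}
To obtain bounds that are explicit in $n$, $p$ and $s_\star$ we assume the following.

\begin{assumption}\label{H}
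\begin{enumerate}
\item The columns satisfy $\|X_j\|_2=\sqrt n$, and one of two conditions holds.
\begin{enumerate}
\item[(i)] $X$ is nonrandom and $\max_{j\ne k}|\pscal{X_j}{X_k}|\le\sqrt{c_0n\log p}$. In this case we set $\kappa=2$.
\item[(ii)] The columns are independent, $\PE_\star X_jX_j'=I_n$, and $\PP_\star(|\pscal{X_j}v|>t)\le2e^{-t^2/c_0}$ for all unit vectors $v$ and all $t>0$. In this case we set $\kappa=1$.
\end{enumerate}
\item $Y=X\theta_\star+\sigma\xi$, where $\theta_\star$ is nonrandom with $s_\star\ge1$ nonzero entries, $\xi$ is independent of $X$, and $\PP_\star(|\pscal v\xi|>t)\le c_1e^{-t^2/2}$ for all unit vectors $v$ and all $t>0$.
\item $p\ge3$, $\|\theta_\star\|_\infty\le c_2$ and $n\le c_2p$.
\end{enumerate}
\end{assumption}

\begin{remark}
Case (i) is the setting of \cite{AW}, whose constants also depend on $\|\theta_\star\|_\infty$. Case (ii) covers Gaussian designs with normalized columns and designs with independent random signs.
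\end{remark}

We first show that $r$ has to be at least of order $\log p$.

\begin{proposition}\label{prop:dense}
Let $\sigma=\rho_1=1$, $J=1$, $n=\lceil p^{1/5}\rceil$, $\theta_\star=(1,0,\ldots,0)$ and $\xi\sim\mathbf N(0,I_n)$. Fix $\su>2$ and let $1\le r=o(\log p)$. There are constants $c,C>0$ and, for all large $p$, a design satisfying H\ref{H}-(1)(i) with $c_0=6$, such that $\PE_\star\Pi(\delta\neq\delta_\star)\le C/p$, whereas
\[\tilde\Pi_r(\|\delta\|_0\le p^{4/5})\le\frac1p\ \text{ for every }Y,\qquad\text{and}\qquad\PE_\star\tilde\Pi_r(\delta_1=0)\ge c\,p^{-1/10}.\]
\end{proposition}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

For $r=1$, a large fixed $\su$ and large $p$, this example satisfies \eqref{AW:cond}. As $k\to\infty$ the left side of \eqref{AW:bound} tends to a limit of at least $cp^{-1/10}-C/p$, while the right side tends to a limit of order $1/p$. Hence \eqref{AW:bound} does not hold as stated. The step that fails in \cite{AW} is the first lemma of Appendix C.1, which asserts that the chain stays sparse.

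With a larger constant $r$ we obtain the following counterpart of \eqref{AW:bound}. In the next two theorems $C_1$ and $C_2$ depend only on $\su,\gamma,\sigma,\rho_1,c_0,c_1,c_2$.

\begin{theorem}\label{thm:const}
Assume H\ref{H}, and let $\su>1$ and $0<\gamma<\su-1$. There exist $C_1,C_2$ such that, if $r_k\equiv r$ with
\[r\ge C_1s_\star^\kappa\log p\qquad\text{and}\qquad n\,\tmin^2\ge C_1r\log p,\]
then for all $1\le J\le p$ and all $k\ge0$,
\[\PE_\star[\err_k]\le\frac{9\|\theta_\star\|_2^2}{\tmin^2}\left(1-\frac{9J}{10p}\right)^k+C_2\left(1+\frac{kJ}p\right)p^{-\gamma}.\]
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

The smallest admissible $r$ gives the sample size $n\gtrsim\tmin^{-2}s_\star^\kappa\log^2p$, which does not involve $J$. The factor $9/10$ in the rate cannot be raised above $1$, because a given relevant index has never been selected with probability $(1-J/p)^k$. In case (i) a sample size of order $s_\star^2$ is needed even for identifiability. Indeed, if $n$ is a power of $4$ and $X$ consists of $\sqrt nI_n$ followed by the Sylvester--Hadamard matrix, then two different $\sqrt n$-sparse vectors have the same image (compare \cite{DS}).

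The last term in Theorem \ref{thm:const} grows with $k$, and the theorem needs strong signals. The schedule \eqref{schedule} removes both restrictions. Define
\[s_J\eqdef\min\left(s_\star,\ J,\ \frac{Js_\star}p+\log p\right).\]
Up to a constant, $s_J$ bounds with high probability the number of relevant indices in $\sJ$. The following is our main result.

\begin{theorem}\label{thm:main}
Assume H\ref{H}, and let $\su>1$, $0<\gamma<\su-1$ and $1\le J\le p$. There exist $C_1,C_2$ such that the following holds. Run Algorithm \ref{algo} with the schedule \eqref{schedule}, and suppose that
\begin{equation}\label{cond:main}
\underline r\ge C_1s_J^\kappa\log p,\qquad C_1s_\star^\kappa\log p\le\bar r\le p^2,\qquad n\ge C_1s_\star^\kappa\log^2p.
\end{equation}
\begin{enumerate}
\item If $n\,\tmin^2\ge C_1\underline r\log p$, then $\PE_\star[\err_k]\le C_2p^{-\gamma}$ for all $k\ge k_0$.
\item If $\su>4+2\gamma$ and $n\ge C_1s_\star^\kappa(\underline r+\log^2p)\log p$, then, whatever the value of $\tmin$, $\PE_\star[\err_k]\le C_2p^{-\gamma}$ for all $k\ge k_0+k_1$.
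\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

With $L=0$, part (1) has the hypotheses of Theorem \ref{thm:const}, and it gives accuracy at all times after $k_0=O((p/J)\log p)$. For $J=p$ this is $O(\log p)$ iterations. In general $k_0=O((p/J)\log^2p)$.

Suppose now that $J\le p\log(p)/s_\star$. Then $s_J\le2\log p$, and we may take $\underline r$ of order $\log^{1+\kappa}p$ and $\bar r\in[p,2p)$, a choice that involves neither $s_\star$ nor $\tmin$. The signal condition in part (1) becomes $n\tmin^2\gtrsim\log^{2+\kappa}p$, with no factor of $s_\star$. The condition in part (2) becomes $n\gtrsim s_\star^\kappa\log^{2+\kappa}p$.

The time $k_1$ in part (2) is a polynomial of high degree. For a constant spike precision, the next result shows that a degree linear in $\su$ cannot be avoided when the posterior is undecided about a variable.

\begin{proposition}\label{prop:slow}
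Let $\sigma=\rho_1=1$, $n=p$ and $X=\sqrt nI_n$. Fix $\su>1$, and let $Y$ be such that $1/4\le\Pi(\delta_1=1)\le3/4$. If $p$ is large enough, then for every $J$ and every constant $r_k\equiv r\ge1$, either $\|\tilde\Pi_r-\Pi\|_\tv\ge1/8$, or $\err_k\ge1/8$ for all $k\le p^{\su+1}/(56J)$.
\end{proposition}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

\section{Some concluding remarks}\label{sec:conclusion}

In linear regression the error of the asynchronous sampler can be controlled through the spike precision, for any number of simultaneous updates. Our results have limits. The constants depend on $\su$, so we do not cover prior exponents that grow with $s_\star$. When $s_\star$ is smaller than $\log p$, the sample size in Theorem \ref{thm:const} can exceed \eqref{AW:cond} by up to a logarithmic factor. Theorem \ref{thm:main}-(2) establishes correctness and polynomial complexity, but we have not optimized its exponent and it is not a practical running time. We also do not know whether $\tilde\Pi_r$ is close to $\Pi$ for the values of $r$ in Theorem \ref{thm:const}, since this depends on the behavior of the chain on large models. Strongly correlated designs and other likelihoods remain open.

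\appendix

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Let $\Q$ be the generator of the birth and death process on models with rates
\[\Q(S,S+j)=1\quad(j\notin S),\qquad\Q(S,S-j)=d_j(S)\eqdef\frac{\Pi(S-j)}{\Pi(S)}\quad(j\in S).\]
It is irreducible and reversible with respect to $\Pi$. In this appendix $C$ denotes an absolute constant.

\begin{lemma}\label{lem:BD}
Let $\tau\le1$ and $\Xi=p(1+\|y\|_2)/\sqrt\tau$. If $r\ge\max(p^\su,C\,\Xi^3)$, there is $h_r\ge\frac12\alpha p^{-\su}\sqrt{\tau/r}$ such that
\[\max_S\|\tilde K_r(S,\cdot)-e^{h_r\Q}(S,\cdot)\|_\tv\le\varepsilon(r)\eqdef Cp\,\Xi\,\frac{\log^{3/2}r}r.\]
\end{lemma}

\begin{proof}
Put $w=4\sqrt{\log(r)/r}$ and $\Gamma=2\Xi\sqrt{\log r}$. The condition on $r$ gives $0\le\sa\le2\log r$ and $pw\le\Gamma w\le1$. Let
\[\Lambda^0(x)=-\sa+\frac{r-\tau}2x^2=\log\frac{p^{-\su}\phi_\tau(x)}{\phi_r(x)},\qquad\bar\varsigma(x)=1-\varsigma(\Lambda^0(x)).\]
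We have $\bar\varsigma(x)\le e^{-\Lambda^0(x)}\le r^2e^{-rx^2/4}$, and the right side is at most $r^{-2}$ for $|x|\ge w$. Hence
\begin{equation}\label{window}
\int\bar\varsigma(x)\,dx\le Cw,\qquad\int|x|\,\bar\varsigma(x)\,dx\le Cw^2.
\end{equation}

\step{(a) The update without the gradient.}
Let $K^0$ be the kernel obtained by replacing $\Lambda_j$ with $\Lambda^0(b_j)$. Under $K^0$ a selected index $j\notin S$ is added with probability
\[\lambda=\int\phi_r\,\varsigma(\Lambda^0)=p^{-\su}\int\phi_\tau\,\bar\varsigma.\]
The first expression gives $\lambda\ge\varsigma(-\sa)\ge e^{-\sa}/2$, and the second gives $\lambda\le Cw$. We set $h_r=\alpha\lambda$.

A selected index $j\in S$ is removed with probability $\int f_j\bar\varsigma$, where $f_j$ is the density of $b_j$. The variance of $b_j$ is at least $1/(1+\tau)\ge1/2$, even conditionally on the other entries of $b$. Therefore $f_j$ and $f_j'$ are bounded by $C$, and the removal probability is at most $Cw$, also conditionally on the other entries. Bayes' formula gives the Savage--Dickey identity \cite{D71}
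\[f_j(0)=\phi_\tau(0)\,p^{-\su}d_j(S).\]
Thus $\lambda d_j(S)=\int f_j(0)e^{-\tau x^2/2}\bar\varsigma(x)\,dx\le Cw$. Since $|f_j(x)-f_j(0)e^{-\tau x^2/2}|\le C|x|$, \eqref{window} shows that the removal probability differs from $\lambda d_j(S)$ by at most $Cw^2$.

Two given indices both change with probability at most $Cw^2$. So the rows of $K^0$ and $I+h_r\Q$ differ in $\ell^1$ by at most $Cp^2w^2$. The rows of $h_r\Q$ have $\ell^1$ norm at most $Cpw\le C$, so the same bound holds for $e^{h_r\Q}$ and $I+h_r\Q$.

\step{(b) The effect of the gradient.}
We have $\tau\|\hat b^S\|_2^2\le F(0)=\|y\|_2^2$, and $\Var(b_j)\le1/\tau$. Outside an event of probability $2pr^{-2}$ it follows that $|g_j|\le\|y\|_2+\|b_S\|_1\le\Gamma$ for all $j$. Generate $\tilde K_r$ and $K^0$ from the same $b$, the same $\sJ$ and the same uniform variables. If $|b_j|>w$, then both inclusion probabilities exceed $1-2r^{-2}$, because $\psi\ge-1/2$. If $|b_j|\le w$ and $|g_j|\le\Gamma$, then $|\psi(b_jg_j)|\le\frac32w\Gamma\le\frac32$, and so
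\[|\varsigma(\Lambda_j)-\varsigma(\Lambda^0(b_j))|\le Cw\Gamma\min\big(\bar\varsigma(b_j),1-\bar\varsigma(b_j)\big).\]
By (a) the minimum has expectation at most $Cw$, whether or not $j\in S$. The two updates therefore differ with probability at most $4pr^{-2}+Cpw^2\Gamma$. Together with (a) this proves the lemma.
\end{proof}

Markov kernels contract total variation. Hence, if $r_{l+1},\ldots,r_k$ satisfy the condition of the lemma and $\mu_l$ is the law of $\delta^{(l)}$,
\begin{equation}\label{telescope}
\err_k\le\|\mu_le^{t\Q}-\Pi\|_\tv+\sum_{i=l+1}^k\varepsilon(r_i),\qquad\text{where }t=\sum_{i=l+1}^kh_{r_i}.
\end{equation}
If $r_k/k^{3/2}\to1$, then $\sum\varepsilon(r_i)<\infty$ and $\sum h_{r_i}=\infty$. Letting $k\to\infty$ and then $l\to\infty$ proves part (2).

For part (1), choose $t_0$ such that $\|\mu e^{t\Q}-\Pi\|_\tv\le\frac12\|\mu-\Pi\|_\tv$ for all $\mu$ and all $t\ge t_0$. Apply the same comparison to $k=\lceil t_0/h_r\rceil=O(\sqrt r)$ steps of $\tilde K_r$ started from $\tilde\Pi_r$. This gives $\|\tilde\Pi_r-\Pi\|_\tv\le\frac12\|\tilde\Pi_r-\Pi\|_\tv+k\varepsilon(r)$, which is the claim. \qed

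\section{Proof of Theorems \ref{thm:const} and \ref{thm:main}}\label{app:main}

Write $s=s_\star$, and let $S_\star$ be the support of $\theta_\star$. Put
\[\beta=\sqrt n\,\theta_\star/\sigma,\quad\hat\beta=\hat b^{S_\star},\quad z=A'\xi,\quad E=G-I,\quad\omega=p^{-\su-3},\quad m=\left\lceil\frac{(2\su+3)s}{\su-1}\right\rceil.\]
Fix $\eta\in(0,1/4)$ such that $\su(1-3\eta)\ge1+\gamma+\eta$. If $\su>4+2\gamma$ we also require
\begin{equation}\label{eta}
(\sqrt{2+2\gamma}+\eta)^2\le2(1-\eta)(\su-3-\gamma).
\end{equation}
The letters $C,c$ denote positive constants that depend only on $\su,\gamma,\sigma,\rho_1,c_0,c_1,c_2$. They do not depend on $C_1$, which is chosen last.

Throughout this appendix we assume $n\ge C_1s^\kappa\log^2p$. The hypotheses of Theorem \ref{thm:const} imply this, and also $r\le p^2$, once $C_1$ is large. Since $n\le c_2p$, enlarging $C_1$ makes both $n$ and $p$ as large as we need. Paragraphs (a) and (b) collect preliminary facts. Paragraphs (c)--(e) derive the theorems from the lemmas in Section \ref{sec:lemmas}.

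\step{(a) A good event for the data.}
Let $\|v\|_\diamond$ be $\|v\|_1$ in case (i) and $\|v\|_2$ in case (ii), so that $\|v\|_\diamond^2\le\|v\|_0^{\kappa-1}\|v\|_2^2$. Let $\e$ be the event that
\begin{gather}
\|E_{TT}\|\le\epsilon\eqdef C\sqrt{s^\kappa\log(p)/n}\quad\text{for all }|T|\le m+s,\label{E1}\\
\max_{j,k}E_{jk}^2\le C\log(p)/n,\qquad\|E\beta\|_\infty^2\le Cs^\kappa\log p,\label{E2}\\
\|z\|_\infty^2\le2(1+\gamma)\log p,\qquad\|\hat\beta-\beta\|_\infty^2\le C\log p,\qquad\|y\|_2\le Cp.\label{E3}
\end{gather}
We may assume that $\epsilon$ and $\tau$ are below any given constant. We claim that $\PP_\star(\e^c)\le Cp^{-\gamma}$.

In case (i), \eqref{E1} and \eqref{E2} follow from the bound on the entries of $E$. In case (ii) we use \cite[Theorem 5.58]{V12}: an $n\times k$ matrix, $k\le n$, with independent isotropic sub-Gaussian columns of norm $\sqrt n$ has all its singular values within $C\sqrt k+t$ of $\sqrt n$, with probability at least $1-2e^{-ct^2}$. Taking $t^2=Cs\log p$ and a union bound over $T$ gives \eqref{E1}. Moreover, if $Av$ is independent of $A_j$, then
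\begin{equation}\label{subg}
\pscal{A_j}{Av}^2\le C\|Av\|_2^2\log(p)/n\quad\text{with probability at least }1-\omega.
\end{equation}
Applying this to the coordinate vectors, and to $\beta$ with its $j$-th entry removed, gives \eqref{E2}.

For \eqref{E3}, condition on a design that satisfies \eqref{E1}, and let $M=G_{S_\star S_\star}+\tau I$. On $S_\star$ we have $\hat\beta-\beta=M^{-1}A_{S_\star}'\xi-\tau M^{-1}\beta$. The rows of $M^{-1}A'_{S_\star}$ have norm at most $\sqrt2$, and $\|\tau M^{-1}\beta\|_2\le C\sqrt{s/n}$. Also $\|y\|_2\le C\sqrt{ns}+\sqrt n\|\xi\|_\infty$. Hence H\ref{H}-(2) and a union bound give \eqref{E3}, and the claim follows.

We will use one more fact repeatedly. Let $j\notin S_\star$, and let $v$ be a random vector supported on $S_\star$ whose conditional law given the data depends only on $(A_{S_\star},y)$. Then
\begin{equation}\label{cross}
\bP\left(\e,\ \pscal{A_j}{Av}^2>C\|v\|_\diamond^2\log(p)/n\right)\le\omega.
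\end{equation}
In case (i) this event is empty. In case (ii) $A_j$ is independent of $(A_{S_\star},y,v)$, so \eqref{subg} and \eqref{E1} apply.

\step{(b) Ridge fits.}
Let $\chi_j(S)=\pscal{A_j}{y-A\hat b^S}=z_j+\pscal{A_j}{A(\beta-\hat b^S)}$. For every $b\in\rset^p$,
\begin{equation}\label{expand}
F(b)=R(S)-2\sum_{j\notin S}\chi_j(S)b_j+(b-\hat b^S)'(G+\tau I)(b-\hat b^S).
\end{equation}
In the rest of this paragraph we work on $\e$. On $(m+s)$-sparse vectors the quadratic form lies between $(1-\epsilon)\|\cdot\|_2^2$ and $2\|\cdot\|_2^2$. For $S\subseteq S_\star$ define
\[H(S)=\sum_{j\in S_\star\setminus S}\hat\beta_j^2,\qquad V(S)=R(S)-R(S_\star),\qquad e=\hat\beta-\hat b^S.\]
Then
\begin{equation}\label{HV}
H(S)\le\|e\|_2^2\le2V(S)\le4H(S)\le Cns,\qquad\|e_S\|_2^2\le4\epsilon^2H(S).
\end{equation}
The first chain follows from \eqref{expand} at $S_\star$, applied to $\hat b^S$ and to $\hat\beta_S$. The last bound holds because $(G+\tau I)e$ vanishes on $S$. With \eqref{E3} we get
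\begin{equation}\label{fit}
\|\beta-\hat b^S\|_2^2\le C(V(S)+s\log p).
\end{equation}
If $S'\subseteq S_\star$, then \eqref{expand} at $S$, applied to $\hat b^S$ restricted to $S\cap S'$, gives
\begin{equation}\label{increase}
V(S')-V(S)\le2\sum_{j\in S\setminus S'}(\hat b_j^S)^2.
\end{equation}
Adding an index multiplies the determinant in \eqref{marg} by a Schur complement, which lies in $[1,1+1/\tau]\subseteq[1,p^2]$. So $e^{-V(S)/2}\le\Pi(S)/\Pi(S_\star)\le p^{(\su+1)s}e^{-V(S)/2}$ for $S\subseteq S_\star$. The restricted posterior $\pi\eqdef\Pi(\cdot\,\vert S\subseteq S_\star)$ therefore satisfies
\begin{equation}\label{pi}
p^{-(\su+2)s}e^{-V(S)/2}\le\pi(S)\le p^{(\su+1)s}e^{-V(S)/2}.
\end{equation}
Finally we define
\[\bar o_j\eqdef p^{-\su}\exp\left(\frac{(|z_j|+\eta\sqrt{\log p})^2}{2(1-\eta)}\right).\]

\step{(c) Proof of Theorem \ref{thm:const}.}
Let $S^{(k)}$ be the chain of Algorithm \ref{algo}. The \emph{restricted chain} $\check S^{(k)}$ uses the same random variables, but never adds an index outside $S_\star$. Its law given the data depends only on $(A_{S_\star},y)$. The two chains agree until $S^{(k)}$ first adds such an index.

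By \eqref{HV}, $V\le Cns$ always. Since $r\ge C_1s^\kappa\log p$, the condition on $V$ in Lemma \ref{lem:false} holds at every iteration. Hence $\bP(\e,\,S^{(k)}\ne\check S^{(k)})\le Ck\alpha p^{-\gamma}$. On $\e$ the signal condition gives $\frac12|\beta_j|\le|\hat\beta_j|\le\frac32|\beta_j|$ for $j\in S_\star$, and $W_r=0$ in Lemma \ref{lem:drift}. Iterating that lemma and using Markov's inequality,
\begin{equation}\label{hit}
\PP(\check S^{(k)}\ne S_\star)\le\frac{(1-0.9\alpha)^k\|\hat\beta\|_2^2+Cp^{-\su-1}}{\min_{j\in S_\star}\hat\beta_j^2}\le\frac{9\|\theta_\star\|_2^2}{\tmin^2}(1-0.9\alpha)^k+Cp^{-\su-1}.
\end{equation}
Since $\err_k\le\PP(S^{(k)}\ne S_\star)+1-\Pi(S_\star)$, Lemma \ref{lem:post}-(1) completes the proof. \qed

\step{(d) The burn-in.}
Assume \eqref{cond:main} and fix data in $\e$. Consider the restricted chain during a stage with parameter $r$. Whatever its state at the start of the stage, the following three statements hold outside an event of probability $Cp^{-\su}$.
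\begin{itemize}
\item Each $j\in S_\star$ is selected at most $C\log p$ times. This is a binomial tail bound, since $\alpha N\le C\log p$.
\item Every index removed from a current state $S$ has $(\hat b_j^S)^2\le C_0\log p$. By Lemma \ref{lem:drift}-(1) this fails with probability at most $NJ\omega$.
\item $H\le24C_0sr\log p$ at some time in the stage. Indeed $W_r\le4C_0sr\log p$, so above that level Lemma \ref{lem:drift}-(2) contracts the conditional mean of $H$ by the factor $1-\alpha/2$. The chain stays above the level for $N$ steps with probability at most $(1-\alpha/2)^N\|\hat\beta\|_2^2\le Cp^{-\su}$.
\end{itemize}
By \eqref{increase} and the first two statements, the increases of $V$ during the stage add up to at most $Cs\log^2p\le Csr\log p$. By the third statement and \eqref{HV}, the stage ends with $V\le Csr\log p$. It follows that $V\le Csr\log p$ throughout every stage after the first, with $r$ the parameter of that stage.

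Since $n\ge C_1s^\kappa\log^2p$, the condition on $V$ in Lemma \ref{lem:false} holds in these stages. It holds in the first stage as in (c). There are at most $C\log p$ stages, and $\alpha k_0\le C\log^2p\le Cp^\eta$. Therefore, with $\bP$-probability at least $1-Cp^{-\gamma}$,
\begin{equation}\label{burnin}
\e\text{ holds},\qquad S^{(k_0)}=\check S^{(k_0)},\qquad V(\check S^{(k_0)})\le Cs\underline r\log p.
\end{equation}

\step{(e) Proof of Theorem \ref{thm:main}.}
On $\e$ we have $\Xi\le Cp^{5/2}$, so Lemma \ref{lem:BD} applies to every $r_k$ with $k>k_0$. Moreover
\[\sum_{k>k_0}\varepsilon(r_k)\le Cp^{7/2}\sum_{i\ge1}(k_1+i)^{-5/4}\le Cp^{7/2}k_1^{-1/4}\le Cp^{-\gamma}.\]
By \eqref{telescope}, on $\e$ and for $k\ge k_0$,
\[\err_k\le\|\mu_{k_0}e^{t_k\Q}-\Pi\|_\tv+Cp^{-\gamma},\qquad t_k=\sum_{i=k_0+1}^kh_{r_i}.\]
The first term on the right is nonincreasing in $t_k$.

For part (1) we bound that term by its value at time $0$, which is at most $\PP(S^{(k_0)}\neq S_\star)+1-\Pi(S_\star)$. The signal condition gives $W_{\underline r}=0$. The first inequality of \eqref{hit}, applied to the $N$ steps of the last stage, then gives $\PP(\check S^{(k_0)}\ne S_\star)\le Cp^{-\su}$. Now use \eqref{burnin} and Lemma \ref{lem:post}-(1).

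For part (2), if $k\ge k_0+k_1$ then $t_k\ge\frac12\alpha p^{-\su}\sqrt\tau\,k_1(2k_1)^{-3/4}\ge cp^{3/2}\ge p$. So the term is at most
\[\PP(S^{(k_0)}\ne\check S^{(k_0)})+\PE\|e^{p\Q}(\check S^{(k_0)},\cdot)-\pi\|_\tv+\Pi(S\not\subseteq S_\star).\]
The result follows from \eqref{burnin}, Lemma \ref{lem:exc} and Lemma \ref{lem:post}-(2). \qed

\subsection{Technical lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:drift}
There is a constant $C_0$ with the following properties. Let the data lie in $\e$, let $s_J^\kappa\log p\le r\le p^2$, and let $S'$ be one step of the restricted chain from $S\subseteq S_\star$.
\begin{enumerate}
\item A selected index $j\in S$ with $(\hat b^S_j)^2>C_0\log p$ is removed with probability at most $\omega$.
\item With $W_r=\sum_{j}\hat\beta_j^2\,\mathbf 1\{\hat\beta_j^2<4C_0r\log p\}$,
\[\PE H(S')\le(1-0.9\alpha)H(S)+\alpha(2W_r+Cp^{-\su-1}).\]
\end{enumerate}
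\end{lemma}

\begin{proof}
We have $\sa\le(\su+2)\log p$, $\Lambda_j\ge-\sa-\frac12+b_j^2/4$, and $\Var(b_j)\le2$ for $j\in S$. In the situation of (1), $b_j^2\ge\frac14C_0\log p$ except with probability $2p^{-C_0/16}$. This proves (1) for large $C_0$.

Call $j$ \emph{strong} if $\hat\beta_j^2\ge4C_0r\log p$, and write $H=H(S)$. A strong $j\in S$ with $(\hat b_j^S)^2\le C_0\log p$ has $\hat\beta_j^2\le4e_j^2$. By (1) and \eqref{HV}, the expected increase of $H$ due to removals is at most
\begin{equation}\label{deaths}
\alpha\left(W_r+16\epsilon^2H+\omega\|\hat\beta\|_2^2\right),\qquad\text{where }\omega\|\hat\beta\|_2^2\le Cp^{-\su-1}.
\end{equation}

Now let $j\in S_\star\setminus S$ be strong, and condition on $j\in\sJ$. Put $I_k=\mathbf 1\{k\in\sJ\}$ and $f=b_S-\hat b^S$. Since $\chi_j(S_\star)=\tau\hat\beta_j$,
\begin{equation}\label{gj}
g_j-(1+\tau)\hat\beta_j=\sum_kE_{jk}\hat\beta_kI_k+\sum_kE_{jk}e_k(1-I_k)-\sum_kE_{jk}f_k(1-I_k).
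\end{equation}
For distinct $k,l\ne j$ we have $\PE I_k\le\alpha$ and $\PE I_kI_l\le\alpha^2$, and these values do not depend on $k,l$. So for any numbers $v_k$,
\begin{equation}\label{second}
\PE\Big(\sum_{k\ne j}v_kI_k\Big)^2\le\alpha^2\Big(\sum_{k\ne j}v_k\Big)^2+\alpha\sum_{k\ne j}v_k^2.
\end{equation}
The normal equation $(1+\tau)\hat\beta_j+(E\hat\beta)_j=\beta_j+(E\beta)_j+z_j$, with \eqref{E2} and \eqref{E3}, gives $(E\hat\beta)_j^2\le Cs^\kappa\log p$. By \eqref{second} the first sum in \eqref{gj} has second moment at most $C(\alpha^2s^\kappa+\alpha s)\log p$. This is at most $Cs_J^\kappa\log p\le Cr$, because $\alpha s\le s_J$ and $s_J\ge1$. Again by \eqref{second}, the second sum has second moment at most $4x_j$, where
\[x_j=(Ee)_j^2+\sum_kE_{jk}^2e_k^2,\qquad\sum_{j\in S_\star}x_j\le2\epsilon^2\|e\|_2^2\le8\epsilon^2H.\]
The third sum has second moment at most $2\epsilon^2$. By Chebyshev's inequality, for large $C_0$,
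\[\PP\left(|g_j|<|\hat\beta_j|/2\right)\le C(r+x_j)/\hat\beta_j^2\le0.01+Cx_j/\hat\beta_j^2.\]

The variable $Z_j$ is independent of $g_j$, and $|Z_j|\ge0.01$ with probability at least $0.99$. If in addition $|g_j|\ge|\hat\beta_j|/2$, then $|b_jg_j|\ge0.01\sqrt{C_0\log p}$, so $\varsigma(\Lambda_j)\ge0.99$ for large $C_0$. Hence $j$ is added with conditional probability at least $0.97-Cx_j/\hat\beta_j^2$. The expected decrease of $H$ due to additions is therefore at least $\alpha(0.97(H-W_r)-C\epsilon^2H)$. Combining this with \eqref{deaths} proves (2) for small $\epsilon$.
\end{proof}

\begin{lemma}\label{lem:false}
There is a constant $c>0$ with the following property. Let $S$ be the state of the restricted chain at a given time, and perform an iteration of Algorithm \ref{algo} from $S$ with $r\ge C_1s_J^\kappa\log p$. Then
\[\bP\left(\e,\ V(S)\le\frac{c\,nr}{s^{\kappa-1}\log p},\ \text{some }j\notin S_\star\text{ is added}\right)\le C\alpha p^{-\gamma-\eta}.\]
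\end{lemma}

\begin{proof}
For $j\notin S_\star$ we have $g_j=z_j+\pscal{A_j}{Av}$ with $v=\beta_\sJ+(\beta-b_S)_{\sJ^c}$, and \eqref{cross} applies to $v$. For integers $x\ge1$, $\PP(|\sJ\cap S_\star|\ge x)\le\binom sx\alpha^x\le(3\alpha s/x)^x$. So outside an event of probability $C\omega$ we have $|\sJ\cap S_\star|\le Cs_J$ and, on $\e$, $\|b_S-\hat b^S\|_2^2\le Cs\log p$. By \eqref{fit}, it then holds that $\|v\|_\diamond^2\le Cns_J^\kappa+Cs^{\kappa-1}(V(S)+s\log p)$. Thus on $\e$, outside an event of probability $Cp\omega$,
\[\max_{j\notin S_\star}g_j^2\le C\left(s_J^\kappa+s^{\kappa-1}V(S)/n\right)\log p.\]
Under the condition on $V(S)$ the right side is at most $\eta^2r$, if $c$ is small and $C_1$ is large.

When $g_j^2\le\eta^2r$, \eqref{logit} gives $\Lambda_j\le-\su\log p+\frac12(1+2\eta)Z_j^2+\frac12$. Now $\varsigma(x)\le e^{(1-3\eta)x}$, $(1-3\eta)(1+2\eta)<1$, and $Z_j$ is independent of $g_j$ and $\sJ$. So such an index, if selected, is added with probability at most $Cp^{-\su(1-3\eta)}\le Cp^{-1-\gamma-\eta}$. The probability in the lemma is at most $Cp\omega+CJp^{-1-\gamma-\eta}\le C\alpha p^{-\gamma-\eta}$.
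\end{proof}

Let $\nu$ be the posterior law of $b_S$ given $S\subseteq S_\star$, viewed as a measure on $\rset^{S_\star}$, and let $\bar b$ be its mean. The support of a draw from $\nu$ has law $\pi$. The next proof follows the decomposition method of \cite{BB}.

\begin{lemma}\label{lem:poincare}
Let the data lie in $\e$, and let $n\ge C_1s^\kappa\log^3p$. Then for all functions $f$ and all vectors $x$,
\begin{gather}
\Var_\pi(f)\le2\sum_{S\subseteq S_\star}\ \sum_{j\in S_\star\setminus S}\pi(S)\,(f(S+j)-f(S))^2,\label{gap}\\
\int e^{\pscal x{b-\bar b}}\nu(db)\le\exp\left(C\|x\|_2^2\log p\right).\label{mgf}
\end{gather}
\end{lemma}

\begin{proof}
Let $B=\epsilon I-E_{S_\star S_\star}$, so that $0\preceq B\preceq2\epsilon I$. Let $\nu_0$ be the sum of a unit mass at $0$ and the measure with density $p^{-\su}\phi_\tau$. For $h\in\rset^{S_\star}$ define
\[\nu^h(db)\propto\exp\left(\pscal hb-\frac{1+\epsilon}2\|b\|_2^2+\frac12b'Bb\right)\prod_j\nu_0(db_j).\]
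Then $\nu=\nu^h$ for $h=A_{S_\star}'y$. For arbitrary $h$, draw $b\sim\nu^h$ and then $U\sim\mathbf N(B^{1/2}b,I)$. Given $U$ the entries of $b$ are independent. Each is a mixture of a point mass at $0$ and $\mathbf N(t/\varrho,1/\varrho)$ for some $t\in\rset$, where $\varrho=1+\epsilon+\tau\in[1,2]$. The odds of the Gaussian component are $p^{-\su}\sqrt{\tau/\varrho}\,e^{t^2/(2\varrho)}\ge p^{-\su-1}e^{t^2/4}$. So the conditional variance of each entry is at most
\[1+t^2\min\left(1,p^{\su+1}e^{-t^2/4}\right)\le v\eqdef C\log p.\]
The sample size condition gives $4\epsilon v\le1$.

The negative log-density of $U$ has Hessian $I-B^{1/2}\Cov(b\vert U)B^{1/2}\succeq I/2$. By the Brascamp--Lieb inequality \cite{BL}, $\Var(\Phi(U))\le2\,\PE\|\nabla\Phi(U)\|_2^2$ for smooth $\Phi$. For $\Phi(U)=\PE[f(b)\vert U]$ we have $\nabla\Phi=B^{1/2}\Cov(b,f\vert U)$, and Cauchy--Schwarz gives $\|\nabla\Phi\|_2^2\le2\epsilon v\Var(f\vert U)$. Hence $\Var(\Phi(U))\le\PE\Var(f\vert U)$, that is,
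\begin{equation}\label{decomp}
\Var_{\nu^h}(f)\le2\,\PE\Var(f\vert U).
\end{equation}

Let $f$ depend only on the support $\delta$ of $b$. By the Efron--Stein inequality given $U$,
\[\PE\Var(f\vert U)\le\sum_j\PE\Var(f\vert U,b_{-j})\le\sum_j\PE\Var(f\vert\delta_{-j}).\]
Under $\nu$ the $j$-th term on the right is $\sum_{S\not\ni j}\frac{\pi(S)\pi(S+j)}{\pi(S)+\pi(S+j)}(f(S+j)-f(S))^2$, which gives \eqref{gap}. For $f(b)=\pscal xb$, \eqref{decomp} gives $\Var_{\nu^h}(f)\le2v\|x\|_2^2$ for every $h$. This bounds the second derivative of the log-Laplace transform of $\nu$, and \eqref{mgf} follows.
\end{proof}

\begin{lemma}\label{lem:post}
\begin{enumerate}
\item If $n\tmin^2\ge C_1\log p$, then $\PE_\star[1-\Pi(S_\star)]\le Cp^{-\gamma}$.
\item If $n\ge C_1s^\kappa\log^3p$, then $\PE_\star\Pi(S\not\subseteq S_\star)\le Cp^{-\gamma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first exclude large models. Let $\mathcal L(b)=\exp(\frac12\|\xi\|_2^2-\frac12\|y-Ab\|_2^2)$, and let $\mathcal Z(S)$ be $p^{-\su|S|}$ times the mean of $\mathcal L$ under the slab prior on $S$. Then $\Pi(S)\propto\mathcal Z(S)$. From \eqref{marg} and $R(S_\star)\le F(\beta)\le\|\xi\|_2^2+Cs$ we get
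\[\mathcal Z(S_\star)\ge p^{-\su s}(1+1/\tau)^{-s/2}e^{-Cs}\ge p^{-(\su+1)s}.\]
Integrating the tail bound in H\ref{H}-(2) gives $\PE_\star e^{t\pscal v\xi}\le1+3c_1te^{t^2/2}$ for unit $v$ and $t\ge0$. Hence $\PE_\star\mathcal L(b)\le1+3c_1\|b-\beta\|_1$, and so $\PE_\star\mathcal Z(S)\le Cp^{3/2-\su|S|}$. Therefore
\begin{equation}\label{size}
\PE_\star\Pi(|S|>m)\le Cp^{3/2+(\su+1)s-(\su-1)m}\le Cp^{-\su}.
\end{equation}

Next, $(|z_j|+\eta\sqrt{\log p})^2\le(1+\eta)z_j^2+2\eta\log p$ and $(1-3\eta)(1+\eta)<1-\eta$. Hence
\begin{equation}\label{odds}
\PE_\star\min\Big(1,\sum_j\bar o_j\Big)\le\sum_j\PE_\star\bar o_j^{\,1-3\eta}\le Cp^{1-\su(1-3\eta)+\eta}\le Cp^{-\gamma}.
\end{equation}

(1) By \eqref{cross} and \eqref{E3}, with probability at least $1-Cp^{-\gamma}$ the event $\e$ holds and $|\chi_j(S_\star)|\le|z_j|+\eta\sqrt{\log p}$ for all $j\notin S_\star$. For $|S|\le m$, \eqref{expand} at $S_\star$ then gives
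\[R(S)-R(S_\star)\ge(1-\epsilon)\sum_{j\in S_\star\setminus S}\hat\beta_j^2-\frac1{1-\epsilon}\sum_{j\in S\setminus S_\star}\chi_j(S_\star)^2.\]
With the bounds on the determinants in paragraph (b),
\[\frac{\Pi(S)}{\Pi(S_\star)}\le\prod_{j\in S_\star\setminus S}p^{\su+1}e^{-\hat\beta_j^2/4}\prod_{j\in S\setminus S_\star}\bar o_j.\]
By the signal condition each factor in the first product is at most $\omega$. Summing over $S$ gives $\Pi(S\ne S_\star,|S|\le m)\le\exp(s\omega+\sum_j\bar o_j)-1$. We conclude with $\min(1,e^x-1)\le2\min(1,x)$, \eqref{size} and \eqref{odds}.

(2) On $\e$, \eqref{pi} gives $\pi(V>x)\le p^{(\su+2)s}e^{-x/2}$, so $V$ has mean at most $Cs\log p$ under $\pi$. By \eqref{fit}, $\|\beta-\bar b\|_2^2\le Cs\log p$. The vector $\bar b$ is a function of $(A_{S_\star},y)$. By \eqref{cross}, with probability at least $1-Cp^{-\gamma}$ the event $\e$ holds and $\bar\chi_j=\pscal{A_j}{y-A\bar b}$ satisfies $|\bar\chi_j|\le|z_j|+\eta\sqrt{\log p}$ for all $j\notin S_\star$. Let $T$ be disjoint from $S_\star$ with $1\le|T|\le m$. Then
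\[\frac{\Pi(S\setminus S_\star=T)}{\Pi(S\subseteq S_\star)}=p^{-\su|T|}\int_{\rset^T}\left[e^{-\|A_Tx\|_2^2/2}\int e^{\pscal{y-Ab}{A_Tx}}\nu(db)\right]\prod_{j\in T}\phi_\tau(x_j)\,dx.\]
By \eqref{E1}, $\|G_{S_\star T}x\|_2\le\epsilon\|x\|_2$. By \eqref{mgf} the bracket is at most
\[\exp\Big(\sum_{j\in T}\bar\chi_jx_j-\tfrac12(1-\epsilon-C\epsilon^2\log p)\|x\|_2^2\Big)\le\prod_{j\in T}\exp\left(\frac{\bar\chi_j^2}{2(1-\eta)}\right).\]
So the ratio is at most $\prod_{j\in T}\bar o_j$. We sum over $T$ and conclude as in (1).
\end{proof}

\begin{lemma}\label{lem:exc}
Assume the hypotheses of Theorem \ref{thm:main}-(2). Let $S_0=\check S^{(k_0)}$, and let $\mathcal G$ be the event that $\e$ holds and $V(S_0)$ satisfies the bound in \eqref{burnin}. Then
\[\bE\left[\mathbf 1_{\mathcal G}\,\|e^{p\Q}(S_0,\cdot)-\pi\|_\tv\right]\le Cp^{-\gamma}.\]
\end{lemma}

\begin{proof}
Let $S_t$ be the process with generator $\Q$ started from $S_0$. Let $\check S_t$ be the process started from $S_0$ in which births outside $S_\star$ are suppressed. It is reversible for $\pi$, and its law given the data depends only on $(A_{S_\star},y)$. By \eqref{gap} its spectral gap is at least $1/2$. On $\mathcal G$, \eqref{pi} gives $\log(1/\pi(S_0))\le Cs\underline r\log p\le p/2$. So the law of $\check S_p$ is within $\pi(S_0)^{-1/2}e^{-p/2}\le e^{-p/4}$ of $\pi$. It remains to couple $S_p$ with $\check S_p$.

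\step{Good pairs.}
For $S\subseteq S_\star$ and $j\notin S_\star$, call $(S,j)$ \emph{good} if $|\chi_j(S)|\le|z_j|+\frac\eta2\sqrt{\log p}$. By stationarity of $\pi$, $\PP(\check S_t=S\vert S_0)\le\pi(S)/\pi(S_0)$. With \eqref{pi}, this shows that on $\mathcal G$ we have $V(\check S_t)\le V(S_0)+Cs\log p$ except with probability $\omega$. In that case \eqref{fit} gives $\|\beta-\hat b^{\check S_t}\|_\diamond^2\le Cs^\kappa\underline r\log p\le Cn/C_1$. By \eqref{cross}, for every $t$ and every $j\notin S_\star$,
\begin{equation}\label{bad}
\bP\left(\mathcal G,\ (\check S_t,j)\text{ is not good}\right)\le2\omega.
\end{equation}

Let $o_j(S)=\Pi(S+j)/\Pi(S)$ and $o=p^{-3-\gamma}$. On $\e$, \eqref{E3} and \eqref{eta} give $\bar o_j\le o$. Moreover \eqref{marg} and \eqref{expand} give
\begin{equation}\label{oj}
o_j(S)\le p^{-\su}\exp\left(\frac{\chi_j(S)^2}{2(1-\epsilon)}\right).
\end{equation}
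So a good pair has $o_j(S)\le o$. We claim that it also satisfies
\begin{equation}\label{swap}
d_k(S)\,o_j(S-k)\le o\,d_k(S)+\omega/p\qquad\text{for all }k\in S.
\end{equation}
Let $x=R(S-k)-R(S)$. By \eqref{expand}, $\|\hat b^{S-k}-\hat b^S\|_2^2\le2x$, so $|\chi_j(S-k)|\le|\chi_j(S)|+\epsilon\sqrt{2x}$. If $\epsilon\sqrt{2x}\le\frac\eta2\sqrt{\log p}$, then $o_j(S-k)\le o$. Otherwise $x\ge\eta^2\log(p)/(8\epsilon^2)$. Since $d_k(S)\le p^{\su+1}e^{-x/2}$, \eqref{oj} then gives
\[d_k(S)\,o_j(S-k)\le p\exp\left(-x/2+2\chi_j(S)^2+4\epsilon^2x\right)\le p^Ce^{-x/4}\le\omega/p\]
for small $\epsilon$. This proves \eqref{swap}.

\step{The coupling.}
While $S_t=\check S_t$, the two processes make the same moves inside $S_\star$. Each $j\notin S_\star$ is added to $S_t$ at rate $1$. This starts an \emph{excursion} from the pair $(\check S_t,j)$, during which the processes move independently. The excursion succeeds if the next jump of either process is the removal of $j$, and it fails otherwise. After a failure the processes remain independent.

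In an excursion from $(S,j)$ the index $j$ is removed at rate $1/o_j(S)$. All other jumps have total rate at most $2p+d(S)+\sum_{k\in S}d_k(S+j)$, where $d(S)=\sum_{k\in S}d_k(S)$. The definitions give $o_j(S)d_k(S+j)=d_k(S)o_j(S-k)$. By \eqref{swap}, an excursion from a good pair therefore fails with probability at most $2o\,(p+d(S))+\omega$. It lasts longer than $t$ with probability at most $e^{-t/o}$.

If $S_p\ne\check S_p$, then before time $p$ an excursion has started from a pair that is not good, or an excursion from a good pair has failed, or one is still running at time $p$. Integrating over the starting times and using \eqref{bad},
\[\bP(\mathcal G,\,S_p\ne\check S_p)\le p\int_0^p\left(3\omega+2o\,\big(p+\bE\,d(\check S_t)\big)+e^{-(p-t)/o}\right)dt.\]
The integral $\int_0^p\bE\,d(\check S_t)\,dt$ is the expected number of deaths of $\check S$ in $[0,p]$. There are at most $s$ more deaths than births, so it is at most $s+sp\le2p^2$. The right side is thus at most $3p^2\omega+Cp^3o\le Cp^{-\gamma}$.
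\end{proof}

\section{Proof of Propositions \ref{prop:dense} and \ref{prop:slow}}\label{app:lower}

\subsection{Proof of Proposition \ref{prop:dense}}
Here $\tau=1/n$, and $p$ is large throughout.

\step{(a) The design.}
Draw the columns independently and uniformly from the sphere of radius $\sqrt n$. For a unit vector $x$, the variable $\pscal{X_j}x$ has tails at most $2e^{-t^2/2}$ and density at most $1/2$. So H\ref{H}-(1)(i) holds with $c_0=6$ with probability at least $1-1/p$.

The slabs $\{v:|\pscal vx|\le p^{-1/4}/4\}$ form a class of VC dimension $O(n)$. For a class of VC dimension $d$ and $p$ independent points, the largest deviation between frequencies and probabilities has mean $O(\sqrt{d/p})$ \cite[Theorem 8.3.23]{V18}. With probability at least $1/2$, every slab therefore contains at most $p^{3/4}/4+C\sqrt{np}\le p^{3/4}/2$ columns. Fix a design with both properties. Lemma \ref{lem:post}-(1) with $\gamma=1$ gives $\PE_\star\Pi(\delta\ne\delta_\star)\le C/p$.

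If $|S|\ge p^{3/4}$, then $x'A_SA_S'x\ge p^{1/4}/(32n)\ge1$ for all unit $x$. Thus $L_S=I+A_SA_S'/\tau$ satisfies $L_S^{-1}\preceq\tau I$. We also have, in (STEP 1),
\begin{equation}\label{resid}
y-Ab_S\sim\mathbf N\left(L_S^{-1}y,\ I-L_S^{-1}\right).
\end{equation}

\step{(b) The invariant distribution is dense.}
In every state a selected $j\notin S$ is added with probability at least $\varsigma(-\sa-\frac12)\ge p^{-\su-1}$. If $|S|\ge p^{3/4}$, then by \eqref{resid} $g_j$ is Gaussian with variance at least $1/2$. Since $\Lambda_j\ge0$ whenever $Z_jg_j\ge\sqrt{2r\sa}$, the index is then added with probability at least
\[\tfrac12\,\PP\left(|g_j|\ge(2r\sa)^{1/4}\right)\PP\left(Z_j\ge(2r\sa)^{1/4}\right)\ge e^{-C\sqrt{r\sa}}\ge p^{-1/10},\]
where the last step uses $r=o(\log p)$.

Let $\nu_l=\tilde\Pi_r(|S|=l)$. Since $J=1$, the size changes by at most one per step, so the stationary flows from size $l$ to size $l+1$ and back are equal. This gives $\nu_{l+1}/\nu_l\ge p^{-\su-1}$ for $l<p^{3/4}$, and
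\[\frac{\nu_{l+1}}{\nu_l}\ge p^{-1/10}\,\frac{p-l}{l+1}\ge2\qquad\text{for }p^{3/4}\le l\le2p^{4/5}.\]
Hence for $l\le p^{4/5}$ we have $\nu_l\le p^{(\su+1)\lceil p^{3/4}\rceil}\,2^{2-p^{4/5}}\le p^{-2}$. So $\tilde\Pi_r(|S|\le p^{4/5})\le1/p$.

\step{(c) The relevant variable.}
With probability at least $1/2$ we have $\|y\|_2\le3\sqrt n$. Assume this, and let $1\in S$, $|S|>p^{4/5}$ and $\sJ=\{1\}$. Then $b_1$ is Gaussian with precision $\tau+A_1'L_{S-1}^{-1}A_1\in[\tau,2\tau]$. Its mean is $A_1'L_{S-1}^{-1}y$ divided by this precision, so it is at most $3/\sqrt\tau$ in absolute value. Hence $\PP(|b_1|\le1)\ge c\sqrt\tau$.

Given such a $b_1$, apply \eqref{resid} to the model $S-1$ and the response $y-A_1b_1$. It shows that $g_1-b_1$ is Gaussian, with absolute mean and variance at most $1$. So $|g_1|\le3$ with probability at least $1/2$, and in that case $\Lambda_1\le-\sa+r/2+8\le0$. The index $1$ is therefore removed with probability at least $c\sqrt\tau$. Equating the stationary flows into and out of $\{1\notin S\}$,
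\[\tilde\Pi_r(1\notin S)\ge c\sqrt\tau\,\tilde\Pi_r(1\in S,\ |S|>p^{4/5})\ge c\sqrt\tau\left(1-\frac1p-\tilde\Pi_r(1\notin S)\right).\]
Since $\sqrt\tau$ is of order $p^{-1/10}$, this proves the last claim. \qed

\subsection{Proof of Proposition \ref{prop:slow}}
Here $\tau=1/p$, and $g_1=y_1$ whenever $1\in\sJ$. So $\delta_1^{(k)}$ is a two-state Markov chain. Let $P_+$ and $P_-$ be the probabilities that the index $1$, when selected, is added and removed. The posterior odds of $\delta_1=1$ are $p^{-\su}(1+p)^{-1/2}e^{y_1^2/(2+2\tau)}$. By assumption, $y_1^2/(2+2\tau)=(\su+\frac12)\log p+O(1)$.

When $\delta_1=1$, we have $b_1\sim\mathbf N(y_1/(1+\tau),1/(1+\tau))$. Its density on $[-4,4]$ is at most $Ce^{4|y_1|}p^{-\su-1/2}=p^{-\su-1/2+o(1)}$. If $|b_1|>4$, then $\psi(b_1y_1)\ge4y_1^2\ge8\su\log p$ and $(r-\tau)b_1^2/2\ge\frac12\log r$, so $\Lambda_1\ge6\su\log p$. Hence $P_-\le p^{-\su}$ for large $p$, uniformly in $r\ge1$.

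If $\|\tilde\Pi_r-\Pi\|_\tv<1/8$, then $P_+/(P_++P_-)=\tilde\Pi_r(\delta_1=1)\le7/8$, so $P_+\le7p^{-\su}$. For $k\le p^{\su+1}/(56J)$ it follows that $\PP(\delta_1^{(k)}=1)\le k\alpha P_+\le1/8$, and therefore $\err_k\ge1/8$. \qed

\end{document}
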